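# Littlestone Dimension and Margin Determine Which Binary Function Classes Admit Robust Task Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A task vector is an average of hidden states over the prompts of one task. When injected into a zero-shot prompt, it should make the model perform that task. We determine the binary function classes for which this is possible. A task consists of a function and its own input distribution, and examples are independent. The model may have any architecture and width, and may depend on the training prior. Two quantities must be bounded uniformly over priors: the context length, and the *gain*, which is the Lipschitz constant of the prediction in the injected vector when states have norm at most one.

We prove that the least gain needed to steer to mixtures of $K$ tasks has only three behaviors. It is bounded in $K$ for classes with positive margin. It equals $\sqrt{K/2}$, in the limit of small error, for all other classes of finite Littlestone dimension. It is infinite for all remaining classes, where on suitable priors even a single task vector steers arbitrarily close to chance. In the same uniform sense, hidden states can be stable exactly when the VC dimension is finite, and can split into task and token components exactly when the Littlestone dimension is finite. We also give an explicit $n$-dimensional task family that is learned from one positive example, but in which task means explain at most a fraction $e^{-n/(60t)}$ of the variance of any representation of $t$ examples. The results concern what models can represent, not what training finds.

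## 1 Introduction

Language models often compress the demonstrations in a prompt into a single activation vector that can stand in for them [2, 3]. Yan, Yang and Zhong [1] recently made this observation precise. They define task vectors as class-conditional means of hidden states and list the properties under which these means are meaningful. The hidden state should stabilize, it should split into a task part and a token part, and convex combinations of task vectors should act as mixtures of tasks. They verify these properties on finite-order Markov data, observe a failure on a Dyck language, and leave open which data admit a compact task statistic.

This paper addresses two questions. *For which task families can task vectors exist at all? When can they be mixed?*

**Challenge: a failed experiment does not show that task vectors are impossible.** Another layer, a wider network or longer training might succeed. Dimension counting does not settle the matter either. The packing bound of [1] shows that novel tasks must leave a low-dimensional task subspace, but they might still have task vectors in a larger one. An answer in terms of the data requires lower bounds that hold at every width, together with matching constructions.

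**Connecting task vectors to learning theory.** If a hidden state stays close to its task vector, then two independent prompts of one task produce almost the same state. This resembles *replicability* of a learning algorithm [14], which is a stronger requirement than accuracy. We develop the connection for binary function classes. Throughout, each task carries its own input distribution, and the context length and gain stay fixed while the prior becomes arbitrarily diverse. Our findings are as follows.

1. **Task vectors exist exactly for online-learnable classes.** Class means can steer a model if and only if the Littlestone dimension is finite. Otherwise, for every context length and gain, some prior reduces steering to near chance for all models (Sec. 5).
2. **Mixing obeys a sharp law.** Among classes of finite Littlestone dimension, mixtures of arbitrarily many tasks can be steered at bounded gain exactly when the margin is positive. At zero margin, the optimal gain for $K$ tasks is $\sqrt{K/2}$ as the error tends to zero (Sec. 5).
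3. **Stability and decoupling hold for different classes.** The uniform version of the stability property P0 of [1] corresponds to finite VC dimension. That of the decoupling property P1 corresponds to finite Littlestone dimension. Thresholds and halfspaces separate the two (Sec. 6).
4. **Class means can coincide to exponential accuracy.** This happens for an explicit family with continuous inputs, although one positive example suffices to learn each of its tasks (Sec. 7).

## 2 Related work

**Task vectors and their limits.** Task vectors and function vectors were identified in [2, 3], and their convex combinations were examined in [1, 4]. Dong et al. [5] derive a rank limitation from an analysis of linear attention. Li et al. [6] find empirically that some tasks do not condense into transferable vectors. Mechanisms that build such vectors in particular models are studied in [7, 8, 9]. The closest work is [1], whose definitions we adapt. We know of no earlier characterization of the classes that admit task vectors.

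**Privacy, replicability and online learning.** A binary class is privately learnable if and only if its Littlestone dimension [10] is finite [11, 12]. Our construction uses the private learner of [13] as a black box. It stabilizes that learner by subsampling, as in the passage from privacy to replicability [15]. Our impossibility proof follows [11] in applying Ramsey's theorem to thresholds. Their theorem does not apply directly, because an encoder obeys no privacy constraint and may store the entire prompt.

**Obstructions in Hilbert space.** Inner products of bounded vectors cannot encode a long linear order with a fixed gap [16, 17]. Kalton [18] used Ramsey arguments on interlaced tuples to rule out embeddings. We adapt these ideas to class means. Our mixing bound combines the duality between margin and discrepancy [19] with Maurey's sampling argument. Sec. 7 uses Gaussian smoothing on lattices [20] and tori of the kind studied in [21].

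## 3 Setup

**Data generation.** Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to\{0,1\}$. A *task* is a pair $z=(f,D)$, where $f\in\mathcal F$ and $D$ is a finitely supported distribution on $\mathcal X$. An example of $z$ is a pair $(x,y)$ with $x\sim D$ and $y=f(x)$. A *prior* $\pi$ is a finitely supported distribution on tasks, and $\mathcal X_\pi$ is the finite set of inputs it uses. We draw $z\sim\pi$, a context $c$ of $t$ independent examples of $z$, and an independent query example $(x,y)$ of $z$.

**Complexity measures.** We write $\mathrm{VC}(\mathcal F)$ for the VC dimension. The Littlestone dimension $\mathrm{Ldim}(\mathcal F)$ is the optimal worst-case number of mistakes of a deterministic online learner [10]. The margin is

$$
\gamma(\mathcal F)=\inf_{\mathcal F_0,\mathcal X_0}\ \max_{\|a_f\|,\|b_x\|\le1}\ \min_{f\in\mathcal F_0,\,x\in\mathcal X_0}(2f(x)-1)\langle a_f,b_x\rangle ,
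$$

where $\mathcal F_0\subset\mathcal F$ and $\mathcal X_0\subset\mathcal X$ are finite and the vectors may have any dimension. The perceptron bound gives $\mathrm{VC}\le\mathrm{Ldim}\le\gamma^{-2}$. Three examples show the possibilities (details in Sec. A.6).

**T1. Hidden word.** The functions are $\mathbf 1\{x=w\}$ on an infinite vocabulary. The margin is positive.

**T2. Modular lines.** The functions are $\mathbf 1\{x_2=ax_1+b\}$ on $\mathbb F_q^2$, over all primes $q$, each extended by zero to the other planes. The Littlestone dimension is at most $2$ and the margin is zero.

**T3. Thresholds and halfspaces.** The functions are $\mathbf 1\{\langle w,x\rangle\ge b\}$ in any fixed dimension. The VC dimension is finite and the Littlestone dimension is infinite.

**Remark 1 (No long-range dependence).** Given the task, examples are independent. None of the failures below involves the unbounded memory behind the Dyck example of [1].

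## 4 A mathematical framework for the existence of task vectors

### 4.1 Steering with class means

**Definition 1.** A *scheme* of context length $t$ and gain $\Lambda$ consists of two maps. The encoder $u$ sends contexts to the unit ball of $\mathbb R^d$, for any $d$. The decoder $g:\mathbb R^d\times\mathcal X_\pi\to[0,1]$ is $\Lambda$-Lipschitz in its first argument. The *task vector* of $z$ is

$$\theta_z=\mathbb E[u(c)\mid z].$$

In a transformer, $u(c)$ may be a normalized hidden state, a sum of head outputs, or a concatenation over layers and positions. A dummy query counts as one more example. The value $g(v,x)$ is the probability of label $1$ on the zero-shot query $x$ when $v$ is injected. The centering used in [1] can be absorbed into $g$.

The *steering error* measures whether a task vector elicits its task:

$$\mathrm{steer}=\mathbb E\,|g(\theta_z,x)-y|.$$

Random guessing achieves $1/2$. The *mixing error* formalizes the simplex intervention of [1]:

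$$
\mathrm{mix}_K=\sup\Big|\,g\Big(\sum_{k\le K}\alpha_k\theta_{z_k},x\Big)-\sum_{k\le K}\alpha_k\,g(\theta_{z_k},x)\Big|.
$$

The supremum is over $x\in\mathcal X_\pi$, probability vectors $\alpha$, and tasks $z_1,\dots,z_K$ in the support of $\pi$, not necessarily distinct. In particular $\mathrm{mix}_1=0$.

**Definition 2.** The *optimal gain* $\Lambda^\star(\mathcal F,K,\varepsilon)$ is the infimum of all $\Lambda$ with the following property. There is a $t$ such that every prior has a scheme of length $t$ and gain $\Lambda$ with $\mathrm{steer}\le\varepsilon$ and $\mathrm{mix}_K\le\varepsilon$. If no such $\Lambda$ exists, then $\Lambda^\star=\infty$.

**Remark 2 (Why bound the gain).** Without such a bound, one generic real coordinate gives distinct means to all distinguishable tasks of a prior, and a lookup table decodes them. The gain excludes this. Reversing a confident prediction requires a perturbation of size about $1/\Lambda$.

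### 4.2 Properties of hidden states

A *model* consists of a hidden state $h(c,x)$ in the unit ball, which may depend on the query, and a decoder $g$ of gain $\Lambda$. Its error is $\mathrm{err}=\mathbb E|g(h(c,x),x)-y|$. Following [1], we consider two residuals.

**P0. Stability.** The task and the query should determine the state:

$$r_0^2=\mathbb E\,\|h-\mathbb E[h\mid z,x]\|^2 .$$

**P1. Decoupling.** They should contribute additively:

$$r_1^2=\min_{(\vartheta_z),(\nu_x)}\mathbb E\,\|h-\vartheta_z-\nu_x\|^2 .$$

For $i\in\{0,1\}$, we say that $\mathcal F$ *admits* P$i$ if the following holds for some $\Lambda$. For every $\varepsilon>0$ there is a $t$ such that every prior has a model of length $t$ and gain $\Lambda$ with $\mathrm{err}\le\varepsilon$ and $r_i\le\varepsilon$.

## 5 Steering obeys a trichotomy

**Theorem 1.** Let $\mathcal F$ be a binary function class and let $0<\varepsilon<1/4$. Exactly one of the following cases applies.

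**(a)** If $\gamma(\mathcal F)>0$, then $\sup_K\Lambda^\star(\mathcal F,K,\varepsilon)<\infty$.

**(b)** If $\gamma(\mathcal F)=0$ and $\mathrm{Ldim}(\mathcal F)<\infty$, then for every $K\ge1$,

$$(1-4\varepsilon)\sqrt{K/2}\ \le\ \Lambda^\star(\mathcal F,K,\varepsilon)\ \le\ \sqrt{K/2}.$$

**(c)** If $\mathrm{Ldim}(\mathcal F)=\infty$, then $\Lambda^\star(\mathcal F,K,\varepsilon)=\infty$ for every $K\ge1$.

Examples T1, T2 and T3 realize the three cases. The theorem follows from three quantitative statements, which are proved in the appendix.

### 5.1 Infinite Littlestone dimension makes class means collapse

**Proposition 1.** Suppose $\mathrm{Ldim}(\mathcal F)=\infty$. For every $t$, $\Lambda$ and $\eta>0$, there is a prior on which every scheme of length $t$ and gain $\Lambda$ has $\mathrm{steer}\ge\frac12-\eta$.

The prior is chosen before the scheme, so the bound covers models trained on that prior. For one-dimensional thresholds, a simple in-context learner has error at most $1/(t+1)$ on the same prior.

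The proof finds many inputs on which the inner product of two encoded prompts is insensitive to how the prompts are positioned relative to each other. Tasks that give opposite labels to the same inputs then have almost the same mean.

### 5.2 Finite Littlestone dimension yields stable task vectors

**Proposition 2.** Suppose $\mathrm{Ldim}(\mathcal F)<\infty$, and let $K\ge1$ and $\varepsilon\in(0,1)$. There is a length $t$, polynomial in $\mathrm{Ldim}(\mathcal F)$, $K$ and $1/\varepsilon$, such that every prior has a scheme of length $t$ and gain $\sqrt{K/2}$ with

$$
\mathrm{steer}\le\varepsilon,\qquad \mathrm{mix}_K\le\varepsilon,\qquad \mathbb E|g(u(c),x)-y|\le\varepsilon,\qquad \mathbb E\|u(c)-\theta_z\|^2\le\varepsilon^2 .
$$

The encoder is a rank-one matrix built from the square root of the output distribution of a private learner.

**Remark 3 (Posterior alignment).** Conditioning the last bound on $c$ and applying Jensen's inequality gives

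$$\mathbb E\,\Big\|u(c)-\sum_z\mathbb P(z\mid c)\,\theta_z\Big\|^2\le\varepsilon^2 .$$

At this context length, the state is therefore close to the posterior-weighted combination of task vectors. These are properties P2 and P3 of [1].

### 5.3 Margin decides whether many task vectors can be mixed

**Proposition 3.**

**(i)** Suppose $\gamma(\mathcal F)>0$ and let $\varepsilon\in(0,1)$. There are $t$ and $\Lambda$, depending only on $\gamma(\mathcal F)$ and $\varepsilon$, such that every prior has a scheme of length $t$ and gain $\Lambda$ with $\mathrm{steer}\le\varepsilon$ and $\mathrm{mix}_K=0$ for all $K$.

**(ii)** Suppose $\gamma(\mathcal F)=0$. For every $\eta>0$ there is a prior on which every scheme of gain $\Lambda$, of any length, satisfies for all $K$

$$\mathrm{steer}+\mathrm{mix}_K\ \ge\ \frac12-\frac{\Lambda}{\sqrt{2K}}-\Big(2\Lambda+\frac12\Big)\eta .$$

*Proof of Theorem 1.* The cases are exhaustive. They are exclusive because $\mathrm{Ldim}\le\gamma^{-2}$. Part (a) is Proposition 3(i), part (c) follows from Proposition 1, and the upper bound in (b) is Proposition 2. For the lower bound, let $\Lambda$ have the property in Definition 2. Letting $\eta\to0$ in Proposition 3(ii) gives $2\varepsilon\ge\frac12-\Lambda/\sqrt{2K}$, which rearranges to the claim. ∎

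**Remark 4 (What a three-task simplex can show).** The simplex interventions of [1] use $K=3$. A gain of $\sqrt{3/2}$ suffices for this in every class of finite Littlestone dimension, including T2, which has no linear representation with positive margin. Cases (a) and (b) differ in how the required gain grows with $K$.

## 6 Stability and decoupling hold for different classes

**Theorem 2.** Let $\mathcal F$ be a binary function class.

**(a)** $\mathcal F$ admits P0 if and only if $\mathrm{VC}(\mathcal F)<\infty$.

**(b)** $\mathcal F$ admits P1 if and only if $\mathrm{Ldim}(\mathcal F)<\infty$. If $\mathrm{Ldim}(\mathcal F)=\infty$, then for every $t$ and $\eta>0$ there is a prior on which every model of length $t$, of any width and any gain $\Lambda$, satisfies

$$\mathrm{err}+\sqrt2\,\Lambda\,r_1\ \ge\ \tfrac12-\eta. \tag{1}$$

Sec. A.4 gives the proof. The product $\Lambda r_1$ is unchanged by rescaling the hidden state, and the proof of (1) does not use the bound $\|h\|\le1$.

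Thus P0 asks for nothing beyond learnability, whereas P1 is a real restriction on the data. On the priors in (1), an accurate model for T3 must have a non-additive residual of order at least $1/\Lambda$. This holds for every hidden state from which the prediction is decoded. Enlarging the task subspace does not help, because $r_1$ already allows an unrestricted vector for each task.

## 7 An explicit case: when one example suffices but no task vector forms

The priors of Proposition 1 come from Ramsey's theorem and are enormous. We now give a failure with explicit rates. It has continuous inputs and slightly noisy labels, so it lies outside Sec. 3. Definition 1 and the steering error apply unchanged to measurable maps.

By the Conway–Thompson theorem [22, Ch. II, Thm. 9.5], for all large $n$ there is a self-dual lattice $\mathcal L\subset\mathbb R^n$ whose nonzero vectors have squared length at least $n/20$. The torus $\mathbb R^n/\mathcal L$ has volume one.

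**T4. Hidden prototype.** The task $z$ is uniform on the torus. Each label $y$ is a fair bit. If $y=1$, then $x=z+\xi/10$ with $\xi\sim\mathcal N(0,I_n)$. If $y=0$, then $x$ is uniform.

**Theorem 3.** In T4, the following hold for every $t\ge1$.

**(a)** Predicting $1$ exactly when the query lies within $\sqrt n/5$ of the first positive example has error at most $2^{-t}+(2/e)^{n/2}$.

**(b)** Every encoder, of any width, satisfies

$$\mathbb E\|\theta_z-\mathbb Eu\|^2\le e^{-n/(60t)}\ \mathbb E\|u-\mathbb Eu\|^2 .$$

Consequently, every scheme of gain $\Lambda$ has $\mathrm{steer}\ge\frac12-\Lambda e^{-n/(120t)}$.

For $1\ll t\ll n$, comparing the query with a stored example solves the task almost perfectly. Yet almost all the variance of every summary of the context is within-task variance. Sec. A.5 gives the proof.

## 8 Limitations and Future Work

First, Theorems 1 and 2 are uniform over priors. They do not contradict the findings of [1] for a fixed set of tasks and a growing context. The number of inputs used in Proposition 1 grows as a tower in $t$.

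Second, task-dependent input distributions are essential. With a single input distribution, a VC class has an $\varepsilon$-cover of bounded size, and a one-hot code of that cover steers well.

Third, the characterization covers deterministic binary labels. For partial classes, online learnability does not imply private learnability [23], so the proof of Proposition 2 does not extend to them.

Finally, the lower bounds apply to trained networks, but the constructions are existence results with very large width. We do not show that training finds them, and we do not explain the near-orthogonality observed in [1].

## Appendix A: Proofs

**Organization of the appendix.** Secs. A.1–A.3 prove Propositions 1–3. Secs. A.4 and A.5 prove Theorems 2 and 3. Sec. A.6 checks the examples.

Besides Ramsey's theorem and the minimax theorem, we use the following known results.

- **Thresholds** (Shelah and Hodges; see [11]). If $\mathrm{Ldim}(\mathcal F)=\infty$, then for every $N$ there are $x_1,\dots,x_N\in\mathcal X$ and $f_1,\dots,f_N\in\mathcal F$ with $f_i(x_j)=\mathbf 1\{j\ge i\}$.
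- **Private learning** [13]. Suppose $\mathrm{Ldim}(\mathcal F)<\infty$ and $\varepsilon,\beta\in(0,1)$. There is a randomized learner $A$, using $n=\mathrm{poly}(\mathrm{Ldim}(\mathcal F),1/\varepsilon,\log(1/\beta))$ examples, with expected error at most $\varepsilon/2$ on every task. It satisfies $\mathbb P(A(S)\in E)\le e\,\mathbb P(A(S')\in E)+\beta$ for all sets $E$ whenever $S$ and $S'$ differ in one example.
- **VC theorem.** The expected error of any rule that returns a consistent member of $\mathcal F$ tends to zero at a rate depending only on $\mathrm{VC}(\mathcal F)<\infty$.
- **Hilbert's inequality.** For vectors $a_i,b_j$,
$$\Big|\sum_{i\ne j}\frac{\langle a_i,b_j\rangle}{j-i}\Big|\le\pi\Big(\sum_i\|a_i\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\Big)^{1/2}.$$
- **Efron–Stein inequality.** Let $\phi$ be a vector-valued function of independent variables, and let $\phi_i$ not depend on the $i$-th variable. Then $\mathbb E\|\phi-\mathbb E\phi\|^2\le\sum_i\mathbb E\|\phi-\phi_i\|^2$.
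- **McShane extension.** A Lipschitz function from a subset of $\mathbb R^d$ to $[0,1]$ extends to a function $\mathbb R^d\to[0,1]$ with the same Lipschitz constant.

### A.1 Proof of Proposition 1

Take $N$ thresholds in $\mathcal F$ and identify $x_j$ with $j\in[N]$. Fix $\xi\in(0,1)$ and $m\ge2$, and put $M=\lceil1/\xi\rceil$.

A *chain* is a sequence $B_0,\dots,B_m$ of $M$-element subsets of $[N]$, each lying entirely to the left of the next. It defines tasks $z_1,\dots,z_m$. Task $z_j$ has function $f_{\min B_j}$ and inputs uniform on $B_{j-1}\cup B_j$. For $1\le j<m$, the block $B_j$ is therefore labeled $1$ by $z_j$ and $0$ by $z_{j+1}$.

We regard encoders as defined on all of $([N]\times\{0,1\})^t$, extending them by zero if necessary.

**Lemma 1.** If $N$ is large enough in terms of $t$, $m$ and $\xi$, then for every encoder there is a chain with $\|\theta_{z_j}-\theta_{z_k}\|^2\le24t^2\xi$ for all $j,k$.

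*Proof.* The *pattern* $\tau(c)$ of a context records its labels and the relative order of its inputs, with ties broken by position. A context with distinct inputs is determined by its pattern $\tau$ and its input set $S$. We write $u(\tau,S)$ for its encoding. For disjoint $t$-element sets $S$ and $S'$, their *interleaving* $\omega$ is the binary word recording which elements of $S\cup S'$, in increasing order, belong to $S$.

**Step 1: Inner products depend only on order.** Color each $2t$-element set $T\subset[N]$ by the list of values $\langle u(\tau,S),u(\tau',S')\rangle$, each rounded toward zero to a multiple of $\xi$. The list runs over all triples $(\tau,\tau',\omega)$, where $(S,S')$ is the partition of $T$ with interleaving $\omega$. The number of colors depends only on $t$ and $\xi$.

Choose an integer $R\ge3$ with $\pi/(\log R-1)\le\xi$. By Ramsey's theorem, for large $N$ there is a set $H\subset[N]$ of size $2t+2R+(m+1)M$ whose $2t$-element subsets all have the same color. Hence there are numbers $\kappa(\tau,\tau',\omega)\in[-1,1]$ such that

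$$|\langle u(\tau,S),u(\tau',S')\rangle-\kappa(\tau,\tau',\omega)|\le\xi \tag{2}$$

for all disjoint $t$-element sets $S,S'\subset H$ with interleaving $\omega$.

**Step 2: The interleaving does not matter.** Fix $\tau$ and $\tau'$. Suppose that in $\omega$ a letter of $S$ immediately precedes a letter of $S'$, and that $\omega'$ is obtained by exchanging these two letters. Write $\kappa$ and $\kappa'$ for the corresponding values.

Place the other $2t-2$ points in $H$, leaving points $p_1<\dots<p_{2R}$ of $H$ in the gap where the two letters belong. Let $a_i$ be the encoding with pattern $\tau$ of the set $S$ completed by $p_{2i}$. Let $b_j$ be the encoding with pattern $\tau'$ of the set $S'$ completed by $p_{2j-1}$. The interleaving is $\omega$ when $i<j$ and $\omega'$ when $i>j$. By (2) and Hilbert's inequality,

$$
(|\kappa-\kappa'|-2\xi)\sum_{i<j}\frac1{j-i}\ \le\ \Big|\sum_{i<j}\frac{\langle a_i,b_j\rangle-\langle a_j,b_i\rangle}{j-i}\Big|\ \le\ \pi R .
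$$

The sum on the left equals $\sum_{k=1}^{R-1}(R-k)/k\ge R(\log R-1)$. Thus $|\kappa-\kappa'|\le3\xi$.

Any two interleavings are connected by at most $t^2$ adjacent exchanges. Fix one interleaving and denote its value by $\kappa_0(\tau,\tau')$. Whenever the $2t$ inputs of $c$ and $c'$ are distinct elements of $H$, we obtain

$$|\langle u(c),u(c')\rangle-\kappa_0(\tau(c),\tau(c'))|\le(3t^2+1)\xi\le4t^2\xi. \tag{3}$$

**Step 3: Average over prompts.** Take any chain inside $H$. Draw $c$ from $z_j$ and $c'$ from $z_k$ independently, allowing $j=k$. Then $\langle\theta_{z_j},\theta_{z_k}\rangle=\mathbb E\langle u(c),u(c')\rangle$.

The pattern has the same law under every task of the chain. Therefore $\bar\kappa=\mathbb E\,\kappa_0(\tau(c),\tau(c'))$ does not depend on $j$ or $k$. Some two of the $2t$ inputs coincide with probability at most $\binom{2t}{2}/(2M)\le t^2\xi$, and on that event the left side of (3) is at most $2$. Hence

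$$|\langle\theta_{z_j},\theta_{z_k}\rangle-\bar\kappa|\le6t^2\xi\qquad\text{for all }j,k.$$

Expanding $\|\theta_{z_j}-\theta_{z_k}\|^2$ proves the lemma. ∎

**One prior for all encoders.** The Gram matrices of encoders, of all widths, are the positive semidefinite matrices indexed by contexts with diagonal entries at most one. They form a compact convex set. For each chain, the quantity

$$\Delta=\frac1m\sum_{j=1}^{m-1}\|\theta_{z_j}-\theta_{z_{j+1}}\|^2$$

is linear in the Gram matrix, and there are finitely many chains. By Lemma 1 and the minimax theorem, there is a distribution $\rho$ on chains with $\mathbb E_\rho\Delta\le24t^2\xi$ for every encoder. Let the prior draw a chain from $\rho$ and then one of its $m$ tasks uniformly.

Given the chain, discard the errors on $B_0$ and $B_m$ and group the others by block. The steering error is then at least

$$
\frac1{2m}\sum_{j=1}^{m-1}\mathbb E_{x\in B_j}\big[1-g(\theta_{z_j},x)+g(\theta_{z_{j+1}},x)\big]\ \ge\ \frac{m-1}{2m}-\frac\Lambda2\sqrt\Delta .
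$$

Averaging over $\rho$ gives $\mathrm{steer}\ge\frac12-\frac1{2m}-\Lambda t\sqrt{6\xi}$. Choosing $m$ large and $\xi$ small completes the proof. ∎

### A.2 Proof of Proposition 2

Restrict $\mathcal F$ to $\mathcal X_\pi$. This does not increase its Littlestone dimension, and the private learner $A$ now has finitely many possible outputs.

Put $\delta=\varepsilon/(4\sqrt K)$. Since $n$ is polylogarithmic in $1/\beta$, we can choose $\beta$, with $1/\beta$ polynomial in the parameters, such that $2n\beta\le\delta^2/2$. Set $t=\lceil40n^2/\delta^2\rceil$. None of these numbers depends on the prior.

**Step 1: A concentrated unit vector.** Given $c$, choose a uniformly random ordered tuple of $n$ distinct positions and run $A$ on those examples. Let $p_c$ be the law of the output, and define the unit vector

$$\phi(c)=\big(\sqrt{p_c(f)}\big)_f .$$

Fix a position $i$ and put $q=n/t$. Then $p_c=(1-q)p^{\rm out}+q\,p^{\rm in}$, where $p^{\rm out}$ and $p^{\rm in}$ are the output laws given that $i$ is omitted and selected, respectively. The law $p^{\rm out}$ does not depend on example $i$.

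Replacing $i$ by a uniform unused position turns a uniform tuple containing $i$ into a uniform tuple avoiding $i$. Privacy therefore gives $p^{\rm in}(E)\le e\,p^{\rm out}(E)+\beta$ for every set $E$. For $E=\{f:p^{\rm in}(f)>2e\,p^{\rm out}(f)\}$, this implies $p^{\rm in}(E)\le2\beta$. Coordinatewise,

$$
\big(\sqrt{p_c}-\sqrt{p^{\rm out}}\big)^2\le
\begin{cases}
p_c-p^{\rm out}\le q\,p^{\rm in}&\text{on }E,\\
q^2(p^{\rm in}-p^{\rm out})^2/p^{\rm out}\le20q^2p^{\rm out}&\text{off }E.
\end{cases}
$$

Coordinates off $E$ with $p^{\rm out}=0$ contribute zero. Summing gives $\|\phi(c)-\sqrt{p^{\rm out}}\|^2\le20q^2+2q\beta$. By the Efron–Stein inequality, for every task $z$,

$$\mathbb E\big[\|\phi-\mathbb E[\phi\mid z]\|^2\,\big|\,z\big]\le\frac{20n^2}t+2n\beta\le\delta^2 .$$

Two independent contexts of $z$ thus have mean squared distance at most $2\delta^2$ under $\phi$. So there is a fixed context $c_z$ with $\mathbb E[\|\phi(c)-\phi(c_z)\|^2\mid z]\le2\delta^2$.

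**Step 2: The encoder.** Let $u(c)=\phi(c)\phi(c)^\top$, which is a unit vector in the Frobenius norm. For unit vectors $\phi,\psi$,

$$\|\phi\phi^\top-\psi\psi^\top\|^2=2(1-\langle\phi,\psi\rangle^2)\le2\|\phi-\psi\|^2 .$$

Therefore

$$\mathbb E[\|u(c)-u(c_z)\|^2\mid z]\le4\delta^2,\qquad\|\theta_z-u(c_z)\|\le2\delta. \tag{4}$$

The mean minimizes squared error, so $\mathbb E\|u(c)-\theta_z\|^2\le4\delta^2\le\varepsilon^2$.

**Step 3: The decoder.** Let $\Pi_x$ be the coordinate projection onto $\{f:f(x)=1\}$. Let $\mathcal R_K$ be the set of positive semidefinite matrices of trace one and rank at most $K$. For $Q\in\mathcal R_K$, define $g(Q,x)=\operatorname{tr}(\Pi_xQ)\in[0,1]$.

If $Q,Q'\in\mathcal R_K$, then $Q-Q'$ has trace zero and rank at most $2K$. Its positive eigenvalues sum to half of its trace norm $\|Q-Q'\|_*$, and so do the absolute values of its negative eigenvalues. Thus

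$$|g(Q,x)-g(Q',x)|\le\tfrac12\|Q-Q'\|_*\le\sqrt{K/2}\,\|Q-Q'\| .$$

Extend $g(\cdot,x)$ by McShane's theorem. The gain is $\Lambda=\sqrt{K/2}$, and $4\Lambda\delta\le\varepsilon$.

The value $g(u(c),x)$ is the probability that the subsampled learner predicts $1$ at $x$. The subsample consists of $n$ independent examples, so $\mathbb E|g(u(c),x)-y|\le\varepsilon/2$. It follows that $\mathrm{steer}\le\varepsilon/2+2\Lambda\delta\le\varepsilon$.

Finally, $\sum_{k\le K}\alpha_ku(c_{z_k})$ lies in $\mathcal R_K$, so $g(\cdot,x)$ takes the value $\sum_k\alpha_kg(u(c_{z_k}),x)$ there. By (4), replacing each $u(c_{z_k})$ by $\theta_{z_k}$ changes each side of this identity by at most $2\Lambda\delta$. Hence $\mathrm{mix}_K\le4\Lambda\delta\le\varepsilon$. ∎

### A.3 Proof of Proposition 3

**Part (i).** Write $\gamma=\gamma(\mathcal F)$. Choose vectors $a_f,b_x$ with margin at least $\gamma$ for the finitely many restrictions of $\mathcal F$ to $\mathcal X_\pi$.

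Choose a polynomial $p(s)=\sum_jp_js^j$ that maps $[-1,1]$ into $[0,1]$ and is within $\varepsilon/2$ of $\mathbf 1\{s>0\}$ when $\gamma\le|s|\le1$. A Bernstein approximation of a ramp function has these properties. With $\Lambda=\sum_j|p_j|$, put

$$
\tilde a_f=\bigoplus_j\sqrt{|p_j|/\Lambda}\ a_f^{\otimes j},\qquad \tilde b_x=\bigoplus_j\operatorname{sign}(p_j)\sqrt{\Lambda|p_j|}\ b_x^{\otimes j}.
$$

Then $\|\tilde a_f\|\le1$, $\|\tilde b_x\|\le\Lambda$ and $\langle\tilde a_f,\tilde b_x\rangle=p(\langle a_f,b_x\rangle)$.

Let $u(c)=\tilde a_{\hat f}$, where $\hat f\in\mathcal F$ is consistent with $c$. Let $g(v,x)$ be $\langle v,\tilde b_x\rangle$ clipped to $[0,1]$. No clipping occurs on the convex hull of the $\tilde a_f$, so $\mathrm{mix}_K=0$ for all $K$. By linearity, $\mathrm{steer}\le\varepsilon/2+\mathbb P(\hat f(x)\ne y)$. Since $\mathrm{VC}(\mathcal F)\le\gamma^{-2}$, the last term is at most $\varepsilon/2$ for some $t$ depending only on $\gamma$ and $\varepsilon$.

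**Part (ii).** Choose finite $\mathcal F_0$ and $\mathcal X_0$ with margin at most $\eta$. The matrices $(\langle a_f,b_x\rangle)$ generated by vectors in the unit ball form a compact convex set. By the minimax theorem, there is a distribution $\mu$ on $\mathcal F_0\times\mathcal X_0$ such that

$$\mathbb E_\mu\,(2f(x)-1)\langle a_f,b_x\rangle\le\eta\qquad\text{whenever }\|a_f\|,\|b_x\|\le1. \tag{5}$$

Let the prior draw $f$ from its marginal under $\mu$, with input distribution $\mu(\cdot\mid f)$. Fix any scheme.

Put $p_x=\mathbb P(y=1\mid x)$. Let $\pi_x^+$ and $\pi_x^-$ be the laws of $z$ given $(x,y=1)$ and $(x,y=0)$. If one is undefined, set it equal to the other. Let $m_x^\pm$ and $G_x^\pm$ be the means of $\theta_z$ and $g(\theta_z,x)$ under $\pi_x^\pm$.

Apply (5) twice, optimizing over $b_x$ each time. First take $a_f$ to be the task vector, and then take it to be a fixed unit vector. This gives

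$$\mathbb E\|p_xm_x^+-(1-p_x)m_x^-\|\le\eta,\qquad\mathbb E|2p_x-1|\le\eta .$$

Since $p_xm_x^+-(1-p_x)m_x^-=\frac12(m_x^+-m_x^-)+(p_x-\frac12)(m_x^++m_x^-)$, it follows that

$$\mathbb E\|m_x^+-m_x^-\|\le4\eta .$$

Now fix $x$. Let $\hat m^+$ and $\hat m^-$ be independent, with $\hat m^\pm$ the average of $K$ task vectors drawn independently from $\pi_x^\pm$. Each has total variance at most $1/K$, so

$$\mathbb E\|\hat m^+-\hat m^-\|\le\|m_x^+-m_x^-\|+\sqrt{2/K}.$$

By the definition of the mixing error, $|\mathbb Eg(\hat m^\pm,x)-G_x^\pm|\le\mathrm{mix}_K$. Hence

$$G_x^+-G_x^-\le2\,\mathrm{mix}_K+\Lambda\big(\|m_x^+-m_x^-\|+\sqrt{2/K}\big).$$

We conclude that

$$
\begin{aligned}
\mathrm{steer}&=\mathbb E\big[p_x(1-G_x^+)+(1-p_x)G_x^-\big]\\
&=\tfrac12-\tfrac12\mathbb E[G_x^+-G_x^-]+\mathbb E\big[(p_x-\tfrac12)(1-G_x^+-G_x^-)\big]\\
&\ge\tfrac12-\mathrm{mix}_K-2\Lambda\eta-\frac{\Lambda}{\sqrt{2K}}-\frac\eta2 .\qquad∎
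\end{aligned}
$$

### A.4 Proof of Theorem 2

**Part (a).** Suppose the VC dimension is finite. Split the context into $m$ blocks, each long enough that a consistent hypothesis $\hat f_i$ fitted to it has expected error at most $\varepsilon$. Let $h(c,x)=\frac1m\sum_i\hat f_i(x)$, and let $g$ clip its first argument to $[0,1]$. The gain is one and $\mathrm{err}\le\varepsilon$. Given $(z,x)$ the summands are independent, so $r_0^2\le1/(4m)$.

Suppose the VC dimension is infinite. Take uniform inputs on a shattered set of size $2t$, and a uniformly random labeling of that set. The query is unseen with probability at least $1/2$, so every model has $\mathrm{err}\ge1/4$.

**Part (b).** If the Littlestone dimension is finite, apply Proposition 2 with $K=1$ and set $h(c,x)=u(c)$.

Otherwise, take the prior of Proposition 1 for length $t+1$, gain one and tolerance $\eta$. Fix a model of length $t$, and let $\vartheta_z,\nu_x$ attain the minimum defining $r_1$. Put $w(c,x)=h(c,x)-\nu_x$.

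The Gaussian kernel is positive semidefinite. So the finitely many values $v$ of $w$ can be assigned unit vectors $\Phi(v)$ with $\langle\Phi(v),\Phi(v')\rangle=e^{-s^2}$, where $s=\Lambda\|v-v'\|$. Since $\|\Phi(v)-\Phi(v')\|^2=2(1-e^{-s^2})$, we have

$$\min(1,s)\le\|\Phi(v)-\Phi(v')\|\le\sqrt2\,s. \tag{6}$$

By the first inequality, $\hat g(\Phi(v),x):=g(v+\nu_x,x)$ is well defined and $1$-Lipschitz. Extend it by McShane's theorem.

Define an encoder on $t+1$ examples by $u=\Phi(w(c,x'))$, where $c$ consists of the first $t$ examples and $x'$ is the last input. Its task vector is $\theta_z=\mathbb E[\Phi(w(c,x))\mid z]$. If $w'$ is an independent copy of $w$ given $z$, then the second inequality in (6) gives

$$
\mathbb E\|\Phi(w)-\theta_z\|^2=\tfrac12\mathbb E\|\Phi(w)-\Phi(w')\|^2\le\Lambda^2\,\mathbb E\|w-w'\|^2\le2\Lambda^2r_1^2 .
$$

Moreover $\hat g(\Phi(w(c,x)),x)=g(h(c,x),x)$. The scheme $(u,\hat g)$ therefore has steering error at most $\mathrm{err}+\sqrt2\Lambda r_1$. Proposition 1 now gives (1), which rules out P1. ∎

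### A.5 Proof of Theorem 3

**Part (a).** The context contains no positive example with probability $2^{-t}$. Otherwise, a positive query differs from the first positive example by a $\mathcal N(0,I_n/50)$ vector modulo $\mathcal L$. It is rejected with probability at most $\mathbb P(\chi_n^2>2n)\le(2/e)^{n/2}$.

A negative query is accepted with probability at most the volume of a Euclidean ball of radius $\sqrt n/5$. That volume is at most $(2\pi e/25)^{n/2}\le(2/e)^{n/2}$.

**Part (b).** Let $j$ be the number of positive examples, and let $\bar\xi$ be the mean of their noise vectors. Let $W$ consist of the labels, the negative inputs and the deviations $\xi_i-\bar\xi$. Then $W$ is independent of $z$.

If $j\ge1$, then given $(z,W)$ we have $\bar\xi\sim\mathcal N(0,I_n/j)$. Also $u=U_W(z+\bar\xi/10)$ for some function $U_W$ on the torus. Averaging over $\bar\xi$ multiplies the Fourier coefficient of $U_W$ at $k\in\mathcal L^*=\mathcal L$ by $\exp(-2\pi^2\|k\|^2/(100j))$. For $k\ne0$, the square of this factor is at most

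$$\exp\Big(-\frac{4\pi^2n}{2000\,t}\Big)\le e^{-n/(60t)}.$$

Given $W$, the point $z+\bar\xi/10$ is uniform. Parseval's identity therefore gives

$$
\mathbb E\big[\|\mathbb E[u\mid z,W]-\mathbb E[u\mid W]\|^2\,\big|\,W\big]\le e^{-n/(60t)}\,\mathbb E\big[\|u-\mathbb E[u\mid W]\|^2\,\big|\,W\big].
$$

If $j=0$, the left side is zero and the inequality still holds.

For fixed $z$, the average over $W$ of $\mathbb E[u\mid z,W]-\mathbb E[u\mid W]$ is $\theta_z-\mathbb Eu$. Jensen's inequality and the law of total variance yield the variance bound.

Once $z$ is averaged out, the query $x$ is uniform under both labels. Hence $\mathbb E|g(\mathbb Eu,x)-y|=\frac12$. Replacing $\mathbb Eu$ by $\theta_z$ changes this value by at most $\Lambda\,\mathbb E\|\theta_z-\mathbb Eu\|\le\Lambda e^{-n/(120t)}$. ∎

### A.6 The examples T1–T3

**T1.** The unit vectors $a_w=(\sqrt2e_w,1)/\sqrt3$ and $b_x=(\sqrt2e_x,-1)/\sqrt3$ give margin $1/3$.

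**T2.** Two positive points determine the function. Predicting $0$ on new inputs until two positives have appeared therefore makes at most two mistakes.

For the margin, let $A$ be the $q^2\times q^2$ incidence matrix of the lines and points of one plane, and let $J$ be the all-ones matrix. Distinct lines meet once unless they are parallel. Hence $AA^\top$ has eigenvalue $q^2$ on the constants and eigenvalues $q$ and $0$ on their orthogonal complement. Thus $\|A-J/q\|_{\rm op}=\sqrt q$.

Put mass $1/2$ uniformly on the incident pairs and mass $1/2$ uniformly on the other pairs. The matrix of masses, signed by the labels, is $(A-J/q)/(2q^2(q-1))$. The average of $(2f(x)-1)\langle a_f,b_x\rangle$ is therefore at most $\sqrt q/(2(q-1))$, which tends to zero as $q\to\infty$.

**T3.** Halfspaces in $\mathbb R^k$ have VC dimension $k+1$. They contain the thresholds on a line, where bisection forces any online learner to make arbitrarily many mistakes.

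For one-dimensional thresholds, place the threshold at the smallest positive example, and predict $0$ everywhere if there is none. This rule errs only if the query is the unique smallest positive input among $t+1$ exchangeable inputs. That event has probability at most $1/(t+1)$.
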